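# One reset inequality yields the burn-in guarantees for recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are commonly trained on short data segments, each started from a zero hidden state and scored only after a burn-in phase. Schiller, Heinrich, Lopez and Müller bounded the accuracy and regret of such a network against a benchmark whose hidden state runs through the whole data set. In this paper, we give a simpler proof of their guarantees under the same hypotheses. It rests on one inequality: resetting the initial states to zero changes the squared distance from the network outputs to *any* bounded target by an amount exponentially small in the burn-in length. With the data as the target, this compares the training problems. With the benchmark outputs as the target, it passes from the segments to the full sequence. An example shows that the resulting decay rates are optimal.

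## 1 Introduction

RNNs summarize the past of a time series in a hidden state (Elman, 1990; Hochreiter & Schmidhuber, 1997). Differentiating through a long record is expensive, so they are often fitted to short segments by truncated backpropagation through time (TBPTT) (Williams & Peng, 1990). If each segment starts from the zero state, its first outputs contain a transient. A common remedy is to leave these outputs out of the loss, which is known as washout or burn-in (Jaeger, 2002; Bonassi et al., 2022).

Stability limits the effect of truncation. Miller & Hardt (2019) showed that gradient descent finds nearly the same model for a stable RNN and for its truncation, and Sattar & Oymak (2020) compared truncated and untruncated squared losses for stable systems. The guarantees considered here are due to Schiller et al. (2026), who quantified the role of the burn-in phase for the minimizers of the training problem. Subsequently, Schiller & Müller (2026a) related the closeness of solutions with fixed and free initial states to coercivity and dissipativity, allowing non-unique optimal outputs. Schiller & Müller (2026b) bounded the error of truncated gradients.

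The original proof is the only one we know of for the complete set of guarantees. It embeds training in a lifted optimization problem and establishes a turnpike property for the TBPTT solution. It then repeats that analysis for the benchmark. Finally, it reaches the full sequence through a separate estimate of squared transients, organized by the overlaps between segments. This suggests two questions.

1. *Does the benchmark need an analysis of its own?*
2. *Does the full sequence need a stability estimate of its own?*

The answer to both is no, and for the same reason. Consider the TBPTT-trained network running through the data without interruption. This run is an admissible competitor in the benchmark problem, and it is also the run whose performance is to be bounded. Resetting its state at the start of every segment gives back the TBPTT outputs. One inequality for resets therefore serves both purposes, provided that its target is left free.

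We take from Schiller et al. (2026) the use of a zero-initialized competitor and the comparison of both solutions with a common reference. That quadratic growth turns a small cost gap into a small distance is a classical principle (Bonnans & Shapiro, 2000). Our contributions are the following.

- *Proof:* The free target and the double use of the uninterrupted run reduce all four bounds to one elementary lemma.
- *Sharpness:* The shorter argument loses nothing in the rate of decay with the burn-in length.

## 2 Recurrent neural networks

An RNN with parameter $\theta$, inputs $x_t\in\mathbb R^{d_x}$, hidden states $h_t\in\mathbb R^{d_h}$ and outputs $y_t\in\mathbb R^{d_y}$ is a recursion

$$
h_t=f(h_{t-1},x_t;\theta),\qquad y_t=g(h_t,x_t;\theta),\qquad t\ge1. \tag{1}
$$

We write $y_t(h_0,\theta,X)$ for the output at time $t$ under the initial state $h_0$ and the input sequence $X$. All norms are Euclidean.

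## 3 Training RNNs using TBPTT

This section fixes the segments (Section 3.1), the loss (Section 3.2) and the performance measure (Section 3.3). The setting is that of Schiller et al. (2026).

### 3.1 Data segmentation

Let $D=\{(x_t^{\mathrm d},y_t^{\mathrm d})\}_{t=1}^T$ be the training data, with input sequence $X^{\mathrm d}$ and targets in a compact set $\mathcal Y^{\mathrm d}$. It is covered by $S$ subsequences of length $N<T$ that start at

$$1=s_1<\dots<s_S=T-N+1.$$

The inputs of subsequence $i$ are denoted by $X_i^{\mathrm d}$. Consecutive subsequences share $o_i=N-(s_i-s_{i-1})\ge0$ samples, and $o_{\min}=\min_{2\le i\le S}o_i$.

### 3.2 Loss function with burn-in phase

Fix a burn-in length $m\in\{0,\dots,N-1\}$. We collect the scored samples in arrays indexed by $1\le i\le S$ and $m<j\le N$, and treat each array as one long vector. For initial states $a=(a_1,\dots,a_S)$, let

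$$
Y(a,\theta)=\big(y_j(a_i,\theta,X_i^{\mathrm d})\big)_{i,j},\qquad
Y^{\mathrm d}=\big(y^{\mathrm d}_{s_i+j-1}\big)_{i,j},\qquad
J(Y)=\|Y-Y^{\mathrm d}\|^2 .
$$

The training loss is $J(Y)/(S(N-m))$. We call $(0,\theta)$ the *reset* of the pair $(a,\theta)$.

### 3.3 Training performance

A trained network is assessed by one pass through the whole record:

$$
P(h_0,\theta;D)=\frac1{T-m}\sum_{t=m+1}^T\|y_t(h_0,\theta,X^{\mathrm d})-y_t^{\mathrm d}\|^2 .
$$

## 4 Regret guarantees for truncated learning

We first describe the solutions to be compared and then state the guarantees. The proofs are in Appendix A.

### 4.1 The optimization problems

Call $(a,\theta)$ *coupled* if $a_i=h_{s_i-1}$ for all $i$, where $h_0,\dots,h_T$ is a single trajectory of (1) with parameter $\theta$ and input $X^{\mathrm d}$. For such a pair,

$$
Y(a,\theta)=\big(y_{s_i+j-1}(h_0,\theta,X^{\mathrm d})\big)_{i,j}. \tag{2}
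$$

The state preceding subsequence $i$ has index $s_i-1$, as in the appendix of Schiller et al. (2026); their main text labels it $s_i$.

Let $\Theta$ be a set of parameters. We work with four arrays.

- **TBPTT:** $Y^*=Y(0,\theta^*)$, where $\theta^*$ minimizes $J(Y(0,\theta))$ over $\Theta$. Its training loss is $V^*$.
- **Benchmark:** $Y^{\mathrm b}=Y(a^{\mathrm b},\theta^{\mathrm b})$ minimizes $J$ over coupled pairs with parameter in $\Theta$. Its training loss is $V^{\mathrm b}$, and $y_t^{\mathrm b}=y_t(h_0^{\mathrm b},\theta^{\mathrm b},X^{\mathrm d})$ with $h_0^{\mathrm b}=a_1^{\mathrm b}$.
- **Uninterrupted run:** $\bar Y=Y(\bar a,\theta^*)$, where $(\bar a,\theta^*)$ is the coupled pair with $h_0=0$. We write $y_t^*=y_t(0,\theta^*,X^{\mathrm d})$.
- **Reference:** $Y^\infty=Y(a^\infty,\theta^\infty)$ with $\theta^\infty\in\Theta$. Schiller et al. (2026) take a minimizer of $J$ with free initial states. We do not use its optimality, so any pair is allowed.

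### 4.2 Main results

The following three hypotheses are those of Schiller et al. (2026).

**Assumption 1 (Output stability).** There are $C>0$ and $\lambda\in(0,1)$ such that

$$\|y_t(h,\theta,X)-y_t(h',\theta,X)\|\le C\lambda^t\|h-h'\|$$

for all $\theta\in\Theta$, all states $h,h'$, every segment $X$ of $X^{\mathrm d}$, and all $t\ge1$ up to the length of $X$.

This is used only for $\theta^*$, $\theta^{\mathrm b}$ and $\theta^\infty$. If $C$ and $\lambda$ depend on the parameter, take the largest of their three values.

**Assumption 2 (Boundedness).** The hidden states and outputs generated by $(\bar a,\theta^*)$, $(a^{\mathrm b},\theta^{\mathrm b})$, $(a^\infty,\theta^\infty)$ and their resets lie in compact sets $\mathcal H$ and $\mathcal Y$, respectively.

Only finitely many vectors are involved, so the role of this assumption is to name the bounds that enter the constants. The original analysis takes $\mathcal H$ and $\mathcal Y$ large enough for the same trajectories; see its Remark 3 and the proofs of its Lemma 1, Corollary 1 and Theorem 3. It also imposes these sets as constraints in the optimization problems. Our proof applies with or without such constraints, since it tests optimality only against the pairs in Assumption 2.

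**Assumption 3 (Technical condition).** There is $\epsilon>1$ such that, for $Y\in\{Y^*,Y^{\mathrm b}\}$,

$$2\langle Y^\infty-Y^{\mathrm d},\,Y-Y^\infty\rangle\ge-\tfrac1\epsilon\|Y-Y^\infty\|^2 .$$

Choose $\bar h>0$ that bounds the norm on $\mathcal H$ and $R>0$ that bounds the diameter of $\mathcal Y\cup\mathcal Y^{\mathrm d}$. Set

$$
\bar C=\frac{2RC\bar h\lambda}{1-\lambda},\qquad \kappa=\frac{\epsilon}{\epsilon-1},\qquad E=(6\kappa+1)\bar C .
$$

These constants are determined by the assumptions and have no further dependence on $T$, $S$, $N$ or $m$. The first result concerns the training subsequences.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

1. *Output accuracy:*
$$\sum_{j=m+1}^N\frac1S\sum_{i=1}^S\|y_j(0,\theta^*,X_i^{\mathrm d})-y_j(a_i^{\mathrm b},\theta^{\mathrm b},X_i^{\mathrm d})\|^2\le6\kappa\bar C\lambda^m .$$

2. *Training regret, for which Assumption 3 is not needed:*
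$$V^*-V^{\mathrm b}\le\bar C\,\frac{\lambda^m}{N-m}.$$

This is Theorem 1 of Schiller et al. (2026), formalized there as Corollary 1, with our own values for the constants. We prove it in Appendix A.2. The second result concerns the full sequence.

**Theorem 2.** *Under Assumptions 1–3 and $m\le o_{\min}$, the following hold.*

1. *Output accuracy:*
$$\frac1{T-m}\sum_{t=m+1}^T\|y_t^*-y_t^{\mathrm b}\|^2\le E\,\frac{S\lambda^m}{T-m}.$$

2. *Performance regret:*
$$P(0,\theta^*;D)-P(h_0^{\mathrm b},\theta^{\mathrm b};D)\le2R\sqrt{E}\,\sqrt{\frac{S\lambda^m}{T-m}} .$$

We prove this in Appendix A.3. It implies Theorem 2 of Schiller et al. (2026), formalized there as Theorem 3, which has $(S-1)\lambda^{2o_{\min}}+S\lambda^m$ in place of $S\lambda^m$. The two forms are equivalent up to constants because $m\le o_{\min}$. The additional term comes from the separate stability estimate that our proof avoids.

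## 5 An example

The following example plays no part in the proofs. It shows that Assumption 3 cannot simply be omitted and that the powers of $\lambda$ are optimal.

Let $N=m+2$, $T=m+3$ and $(s_1,s_2)=(1,2)$. The loss $J$ then counts the times $m+1,m+2,m+3$ with multiplicities $1,2,1$. Take zero targets, $\Theta=\{0,1\}$, inputs $x_t=(u_t,v_t)$ with $v_t\in\{0,1\}$, and

$$h_t=\lambda\operatorname{sat}(h_{t-1}),\qquad y_t=(1-\theta)u_t+\theta(1+v_th_t),$$

where $\operatorname{sat}$ is the projection onto $[-1,1]$. For $\eta\in(0,1)$, put $u_t=0$ for $t\le m$ and

$$(u_{m+1},u_{m+2},u_{m+3})=\big(1,\sqrt{1-\eta},\sqrt{1+2\eta}\big).$$

Initial states may be taken in $[-1,1]$, so Assumptions 1 and 2 hold with $C=\bar h=1$ and $R=2$. Both parameters give $J=4$ from zero initial states. Hence $\theta^*=0$ is a TBPTT solution, and $P(0,\theta^*;D)=1+\eta/3$.

**The technical condition.** Let $v\equiv0$ and $\eta=1/2$. Then $\theta^{\mathrm b}=1$ is a benchmark solution with performance $1$. For every $m$, the performance regret is $1/6$ and the outputs at time $m+2$ differ by $1-\sqrt{1/2}$. Thus none of the three bounds that use Assumption 3 holds uniformly in $m$ without it.

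**The rates.** Let $\eta^2=\lambda^{m+1}$, $v_{m+1}=1$, and $v_t=0$ otherwise. Only the first scored output of the first subsequence can depend on the state. Taking $\theta=1$ and $h_0=-1$ is optimal for both coupled and free initial states, so $Y^{\mathrm b}=Y^\infty=(1-\eta^2,1,1,1)$. We have

$$J(Y^*)-J(Y^{\mathrm b})=2\eta^2-\eta^4\ge\eta^2,\qquad \|Y^*-Y^{\mathrm b}\|^2\le4\eta^2,$$

since each entry differs by at most $\eta$. Assumption 3, in its equivalent form (6) below, therefore holds with $\kappa=4$ for all $m$. The training regret is at least $\eta^2/4$, and so is the squared output difference at time $m+2$. The performance regret is at least $\eta/3$. These match the rates $\lambda^m$ and $\lambda^{m/2}$ in Theorems 1 and 2.

## 6 Conclusions

We derived the accuracy and regret guarantees for TBPTT with a burn-in phase from one inequality for state resets. The uninterrupted run of the trained network links TBPTT to the benchmark and the segments to the full sequence, so neither link needs a stability analysis of its own.

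## References

F. Bonassi, M. Farina, J. Xie, and R. Scattolini. On recurrent neural networks for learning-based control: Recent results and ideas for future developments. *Journal of Process Control*, 114, 2022.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

J. L. Elman. Finding structure in time. *Cognitive Science*, 14(2), 1990.

S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Computation*, 9(8), 1997.

H. Jaeger. Tutorial on training recurrent neural networks, covering BPTT, RTRL, EKF and the echo state network approach. GMD Report 159, 2002.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019. arXiv:1805.10369.

Y. Sattar and S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538, 2020.

J. D. Schiller, M. Heinrich, V. G. Lopez, and M. A. Müller. Tuning the burn-in phase in training recurrent neural networks improves their performance. *ICLR*, 2026. arXiv:2602.10911.

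J. D. Schiller and M. A. Müller. Turnpike properties in nonlinear system identification. arXiv:2609.02071, 2026a.

J. D. Schiller and M. A. Müller. Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415, 2026b.

R. J. Williams and J. Peng. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. *Neural Computation*, 2(4), 1990.

## A Theoretical analysis

We prove the reset inequality in Section A.1. Section A.2 applies it with the target $Y^{\mathrm d}$, and Section A.3 with the target $Y^{\mathrm b}$. Throughout, $\delta=\bar CS\lambda^m$.

### A.1 The reset inequality

**Lemma 1 (Reset).** *Let Assumptions 1 and 2 hold, and let $(a,\theta)$ be one of the pairs in Assumption 2. For every array $Z$ with entries in $\mathcal Y\cup\mathcal Y^{\mathrm d}$,*

$$
\Big|\,\|Y(a,\theta)-Z\|^2-\|Y(0,\theta)-Z\|^2\Big|\le\delta . \tag{3}
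$$

*Proof.* Let $y,y',z$ be the $(i,j)$ entries of $Y(a,\theta)$, $Y(0,\theta)$ and $Z$. By Assumption 1, $\|y-y'\|\le C\bar h\lambda^j$. Hence

$$\big|\|y-z\|^2-\|y'-z\|^2\big|=\big|\langle y-y',\,(y-z)+(y'-z)\rangle\big|\le2RC\bar h\lambda^j .$$

Sum over $1\le i\le S$ and $m<j\le N$, using $\sum_{j>m}\lambda^j=\lambda^{m+1}/(1-\lambda)$. ∎

### A.2 Accuracy and regret over subsequences

*Proof of Theorem 1.* Let $(a,\theta)$ be the benchmark pair or the reference pair. Optimality of $\theta^*$ and (3) with $Z=Y^{\mathrm d}$ give

$$
J(Y^*)\le J(Y(0,\theta))\le J(Y(a,\theta))+\delta . \tag{4}
$$

For the benchmark pair, dividing by $S(N-m)$ proves the training regret bound.

The uninterrupted run is coupled, and its reset has outputs $Y^*$. Optimality of the benchmark, (3) with $Z=Y^{\mathrm d}$, and (4) for the reference pair therefore give

$$
J(Y^{\mathrm b})\le J(\bar Y)\le J(Y^*)+\delta\le J(Y^\infty)+2\delta . \tag{5}
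$$

The left-hand side in Assumption 3 equals $J(Y)-J(Y^\infty)-\|Y-Y^\infty\|^2$, so that assumption reads

$$
\|Y-Y^\infty\|^2\le\kappa\big(J(Y)-J(Y^\infty)\big),\qquad Y\in\{Y^*,Y^{\mathrm b}\}. \tag{6}
$$

By (4)–(6),

$$
\|Y^*-Y^{\mathrm b}\|^2\le2\|Y^*-Y^\infty\|^2+2\|Y^{\mathrm b}-Y^\infty\|^2\le2\kappa\delta+4\kappa\delta=6\kappa\delta . \tag{7}
$$

Dividing by $S$ proves the accuracy bound. ∎

### A.3 Accuracy and regret over the full sequence

*Proof of Theorem 2.* Subsequence $i$ is scored at the times $s_i+m,\dots,s_i+N-1$. These ranges cover $m+1,\dots,T$, because $m\le o_i$ means $s_i+m\le s_{i-1}+N$. Using (2), then (3) for $(\bar a,\theta^*)$ with $Z=Y^{\mathrm b}$, and then (7), we obtain

$$
\sum_{t=m+1}^T\|y_t^*-y_t^{\mathrm b}\|^2\le\|\bar Y-Y^{\mathrm b}\|^2\le\|Y^*-Y^{\mathrm b}\|^2+\delta\le(6\kappa+1)\delta=ES\lambda^m . \tag{8}
$$

Dividing by $T-m$ proves the accuracy bound.

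Let $p$ and $q$ be the root-mean-square distances of $(y_t^*)$ and $(y_t^{\mathrm b})$ from $(y_t^{\mathrm d})$ over $m<t\le T$. Then $p,q\le R$, and $|p-q|\le\sqrt{ES\lambda^m/(T-m)}$ by the triangle inequality and (8). The performance regret is $p^2-q^2\le2R\,|p-q|$, as required. ∎

**Remark 1 (Relation to the original proof).** The case $Z=Y^{\mathrm d}$ of (3), together with (4), is the argument for Lemma 1 of Schiller et al. (2026). The form (6) is their Lemma 3, and the first inequality in (7) appears in the proof of their Corollary 1. Three other parts of their analysis are no longer needed.

- The lifted problem and their Lemma 2 drop out, since the reference need not solve an optimization problem.
- The second turnpike analysis, which their Remark 5 leaves as an adaptation of Lemmas 1–3 and Proposition 1 to the benchmark, is replaced by the chain (5). No new competitor has to be constructed.
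- The transient analysis in their Theorem 3 is replaced by the middle inequality in (8). This removes the partition of time by overlaps, the separate treatment of the first subsequence, the splitting of each output error, and the second geometric series with ratio $\lambda^2$.
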